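# Space, length and confidence in approximating frequency moments of randomly ordered sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $m$ elements of $\{1,\ldots,n\}$ arrives in uniformly random order, and its second frequency moment $F_2$ is to be approximated in one pass, with relative error $\lambda$ and error probability $\epsilon$. We show that
$$\Theta\Big(\frac nm\cdot\frac{\lg(1/\epsilon)}{\lambda^2}\,\lg n\Big)$$
memory bits are necessary and sufficient, provided $m$ is known, $n\le m\le n/\lambda^2$, $n^{-c}\le\lambda\le c$ and $n^{-O(1)}\le\epsilon\le1/3$. Here $c$ is a small absolute constant. In this range the algorithm of Alon, Matias and Szegedy is therefore optimal in all its parameters when $m=O(n)$, even for random order, and longer sequences save exactly the factor $m/n$. We also prove a lower bound for $F_k$ that is uniform in $2\le k\le2+c$. The main tool is a simulation of streaming algorithms by two-party protocols that reveal little information.

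## 1 Introduction

For a sequence $A=(A_1,\ldots,A_m)$ of members of $[n]=\{1,\ldots,n\}$, write $m_i$ for the multiplicity of $i$. The $k$-th *frequency moment* of $A$ is $F_k=\sum_i m_i^k$. We study algorithms that read $A$ once and, with probability at least $1-\epsilon$, output a number within $\lambda F_k$ of $F_k$.

Alon, Matias and Szegedy [1] showed that $O(\lambda^{-2}\lg(1/\epsilon)(\lg n+\lg m))$ bits suffice for $F_2$, and that the large moments need polynomial space. For worst-case order much is now known. The right exponent of $n$ for $k>2$ is $1-2/k$ [3, 7, 12]. For $F_2$, Braverman and Zamir [6] proved the lower bound $\Omega(\lambda^{-2}\lg(\lambda^2n))$, and Swartworth, Woodruff and Zhou [15] recently obtained the additional factor $\lg(1/\epsilon)$. Both proofs end the sequence with many copies of a test item, so both depend on an adversarial order.

In the *random order* model the adversary chooses only the multiplicities. The model covers independent samples from an unknown distribution, and in it the bound of [1] can sometimes be beaten. Braverman, Viola, Woodruff and Yang [8] approximate $F_2$ with $O(\lambda^{-2}\lg(1/\epsilon)+\lg n)$ bits under the promise $F_2\ge m\lg n$, and they leave the exact complexity for $k\ge2$ open. The lower bound available there is $\Omega(\lambda^{-2})$, due to Chakrabarti, Cormode and McGregor [9]. For $k>2$, work on detecting one frequent item, or *needle* [2, 14], led to the bound $\Omega(n^{1-2/k})$ of [4].

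Here we determine how the space needed for $F_2$ in random order depends jointly on the confidence, the length, the accuracy and the universe. Let $c$ be a small constant, and suppose that $n^{-c}\le\lambda\le c$ and $n^{-O(1)}\le\epsilon\le1/3$. Put $K=\lambda^{-2}\lg(1/\epsilon)$. For known $m$ with $n\le m\le n/\lambda^2$, the answer is $\Theta((n/m)K\lg n)$. More generally, for $2\le k\le2+c$ and $n\le m\le n^{1+2c}$, approximating $F_k$ requires
$$\Omega\Big(\frac nm\,K^{2/k}\,n^{1-2/k}\min\Big\{\lg n,\frac1{k-2}\Big\}\Big)$$
bits, with a constant independent of $k$. In this parameter range, the case $k=2$, $m=n$ extends the bounds of [6, 15] to random order. The dependence on $m$ shows that the promise in [8] is the weakest possible when $K\ge\lg n$.

The hard sequences contain many needles, with $\Theta(\lg n)$ different frequencies. Two parties each contribute half of every needle, so the moment measures the correlation of their inputs. The parties cannot simply run the algorithm, because their contributions are interleaved. We show that they can nevertheless sample its final state. For $k=2$ and $S$ memory bits they reveal only $O(Sm/(n\lg n))$ bits of information in doing so.

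Several ideas come from earlier work. Adding up information over many scales is the idea of [6], and measuring what a state remembers about an earlier element follows [5]. Woodruff and Zhang [16] combined a two-party correlation problem with many hidden heavy items in a distributed setting. The two-party inequality we use is due to Hadar, Liu, Polyanskiy and Shayevitz [11]. The new ingredient is the simulation.

Section 2 gives the upper bound, and Section 3 the lower bound. Section 4 combines them, and Section 5 lists what remains open. Throughout, $n$ is sufficiently large.

## 2 A space efficient algorithm for long sequences

The algorithm counts collisions inside short blocks, as in [8], and takes a median, as in [1]. We include the routine analysis because we need it for all the lengths considered here.

**Theorem 2.1** *Let $c>0$ be a sufficiently small constant. Suppose that $m\ge n$ is known, $n^{-c}\le\lambda\le1$ and $2^{-n^c}\le\epsilon\le1/3$. Then $F_2$ can be approximated in one pass over a randomly ordered sequence using $O\big((1+\frac n{\lambda^2m})\lg(1/\epsilon)\lg m\big)$ bits.*

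**Proof.** For a large constant $C$, put $s=\lceil C\lg(1/\epsilon)\rceil$ and $b=\lceil Cs(1+n/(\lambda^2m))\rceil$. Cut the sequence into $s$ segments whose lengths $h_1,\ldots,h_s$ are drawn from the uniform multinomial distribution. In effect each element chooses its segment independently. Given these choices, the segments are in independent random orders.

Cut segment $j$ into blocks of length $b$, ignoring the remainder. Storing one block at a time, count the number $Z_j$ of pairs of equal elements that share a block. Let $q_j=\lfloor h_j/b\rfloor\binom b2/\binom{h_j}2$. Output the median of the numbers $m+2s^2Z_j/q_j$, using $0$ for a segment with no full block. The space is $O((b+s)\lg m)$.

The sequence has $P=(F_2-m)/2$ equal pairs, and $F_2\ge m^2/n\ge n$. If $P_j$ of these pairs lie in segment $j$, then $s^2P_j$ has mean $P$ and variance at most $s^2F_2+sF_2^{3/2}=o(\lambda^2F_2^2)$. Call the segment good if $|s^2P_j-P|\le\lambda F_2/4$ and $m/(2s)\le h_j\le2m/s$. Each of the four ways to violate this has probability $o(1)$ and is monotone in the content of the segment. By negative association [10] the Chernoff bound applies, so at least $4s/5$ segments are good with probability $1-e^{-\Omega(s)}$.

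Fix the content of a good segment, so that $q_j=\Omega(bs/m)$. Two given disjoint pairs are both counted with probability at most $q_j^2(1+O(1/h_j))$, and two overlapping pairs with probability $O(q_j^2)$. Hence $s^2Z_j/q_j$ has mean $s^2P_j$ and variance
$$O\big(smF_2/b+s^4F_2^{3/2}+sF_2^2/m\big)=O(\lambda^2F_2^2/C).$$
The good segments thus give correct estimates independently, each with probability at least $0.9$. A second Chernoff bound finishes the proof. □

## 3 Lower bounds

An algorithm with $S\ge1$ bits has at most $2^S$ states. We let its transitions depend on the position in the sequence and on a random string that is not charged to its memory.

We also use two-party protocols with public and private coins. The transcript $\Pi$ includes the public coins. Its probability on inputs $X,Y$ is a function of $X$ times a function of $Y$.

### 3.1 The space complexity of approximating $F_k$

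**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $2\le k\le2+c$, $n\le m\le n^{1+2c}$, $n^{-c}\le\lambda\le c$ and $0<\epsilon\le1/3$. Put*
$$K=\lambda^{-2}\min\{\lg(1/\epsilon),\lg n\},\qquad L=\min\{\lg n,1/(k-2)\}.$$
*Any one-pass algorithm that approximates $F_k$ with relative error $\lambda$ and error probability $\epsilon$, on randomly ordered sequences of $m$ members of $[n]$, uses $\Omega\big(\frac nmK^{2/k}n^{1-2/k}L\big)$ bits. The implied constant is absolute.*

Put $\beta=n^{-1/2}$. We write $O^*(x)$ for $O(n^{Cc}x)$, where $C$ is an absolute constant independent of $c$. Let $u$ be the uniform distribution on $[n]$, and let $1_i$ be the point mass at $i$.

The hard input is built from $N$ *slots*. Slot $a$ has a fixed *period* $d_a$, which is a power of two, and a *location* $i_a$. The locations are independent and uniform in $[n]$. Given $X,Y\in\{0,1\}^N$, put $r_a=X_a+Y_a$ and $\Delta_a=(1_{i_a}-u)/d_a$. The sequence consists of $m$ independent samples from
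$$p_{X,Y}=u+\sum_ar_a\Delta_a .$$
Let $\mu_\theta$ be the distribution under which the pairs $(X_a,Y_a)$ are independent, each bit is uniform, and $X_a=Y_a$ with probability $(1+\theta)/2$.

**Proposition 3.2** *Let $C_0$ be a large and $c$ a small absolute constant. Let $n\le m\le n^{1+2c}$, $1\le S\le n^{4c}$ and $\kappa\le1$. Suppose that $\sqrt{C_0Sm}\le d_a\le n^{1/2+3c}$ for every $a$, and that at most $\kappa d^2/n$ slots have period $d$. For every deterministic $S$-bit algorithm there is a two-party protocol such that:*

*(i) For all $X,Y$, the output is within total variation distance $n^{-1/20}$ of the final state of the algorithm on the sequence above, with random locations.*

*(ii) Under $\mu_\theta$ with $0\le\theta\le1/2$, we have $I(X,Y;\Pi)=O(\kappa Sm/n+n^{-1/4})$.*

We combine this with the following inequality of [11]. For completeness we prove it, without the sharp constant.

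**Lemma 3.3** *Let $P_\theta$ be the law of the transcript of a protocol under $\mu_\theta$, where $0\le\theta\le1/2$. Then $D(P_\theta\|P_0)=O(\theta^2I(X,Y;\Pi))$, with the information computed under $\mu_\theta$.*

**Proof.** The divergence between the two joint laws of $(X,Y,\Pi)$ is $I(X;Y)$. Under $\mu_0$ the inputs are independent given $\Pi$. With $W_a=(\Pi,X_{<a},Y_{>a})$, the chain rule therefore gives
$$D(P_\theta\|P_0)\le I(X;Y)-I(X;Y|\Pi)\le\sum_a\big(I(X_a;Y_a)-I(X_a;Y_a|W_a)\big).$$

Write the bits as signs. Given $W_a$, the law of $(X_a,Y_a)$ is proportional to $(1+\theta xy)(1+\sigma x)(1+\tau y)$ for some $\sigma,\tau\in[-1,1]$. Let $\Phi(\theta,\sigma,\tau)$ be its mutual information. On $[-1/2,1/2]^3$ this function is smooth, nonnegative, zero at $\theta=0$, and invariant under $(\sigma,\tau)\mapsto(-\sigma,-\tau)$. Hence
$$\Phi(\theta,0,0)-\Phi(\theta,\sigma,\tau)\le O(\theta^2(\sigma^2+\tau^2)).$$
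This holds for the remaining $\sigma,\tau$ too, since $\Phi(\theta,0,0)=O(\theta^2)$.

Given $Y_a$, learning $W_a$ moves the mean of $X_a$ by at least $|\sigma|/2$. By Pinsker's inequality, $\mathrm E\sigma^2=O(I(X_a;W_a|Y_a))=O(I(X_a;\Pi|X_{<a},Y))$. These terms sum to $O(I(X;\Pi|Y))$. The same argument applies to $\tau$. □

The next three subsections prepare the proof of Proposition 3.2.

### 3.2 Comparing random sequences

Let $\|\cdot\|$ denote the $\ell_1$ norm of a signed measure, and put
$$H^2(P,P')=\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2,\qquad\gamma(P,P',P'')=H^2(P,P')+\|P''-2P'+P\|.$$
Neither quantity increases when the same map is applied to all the measures.

Let $\psi(x)=x^2/2$ for $|x|\le1$, and $\psi(x)=|x|-1/2$ otherwise. This function is convex. It satisfies $\psi(Cx)\le C^2\psi(x)$ for $C\ge1$, and
$$(|x|-1)_+\le\psi(x)\le|x|\le\beta^{1/2}+\beta^{-1/2}\psi(x),\qquad\min(x^2,1)\le2\psi(x).$$
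If $P'\ll P$, then $H^2(P,P')=\Theta(\mathrm E_P\psi(P'/P-1))$. It follows that $H^2(P,P'')=O(\gamma(P,P',P''))$.

Part (i) of the next lemma is a known chain rule (cf. [13]).

**Lemma 3.4** *Let $P,P',P''$ be laws of a finite sequence over a finite set, and let $P_j,P_j',P_j''$ be the conditional laws of the $j$-th term given the earlier terms. Then:*

*(i) $H^2(P,P')=O\big(\mathrm E_P\sum_jH^2(P_j,P_j')\big)$.*

*(ii) $\|P-P'\|=O\big(\sqrt\tau+P[\sum_jH^2(P_j,P'_j)>\tau]\big)$ for every $\tau>0$.*

*(iii) $\gamma(P,P',P'')=O\big(\mathrm E_P\sum_j\gamma(P_j,P_j',P_j'')\big)$.*

**Proof.** In (i) and (iii) we may assume, by continuity, that all conditional laws have full support.

(i) For $R\ge0$ and $x\ge-1$,
$$\psi(R(1+x)-1)-\psi(R-1)-\psi'(R-1)Rx=O(\psi(x)).$$
For $R\le4$ this holds because $\psi'$ is bounded and Lipschitz. For $R>4$ the left side is at most $2$, and it vanishes unless $x<-1/2$. Apply the inequality to each step of the likelihood ratio martingale and take expectations.

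(ii) Let $\tilde P$ use $P_j'$ as long as the sum up to and including $j$ is at most $\tau$, and $P_j$ afterwards. By (i), $\|P-\tilde P\|=O(\sqrt\tau)$. Also, $\|\tilde P-P'\|$ is at most twice the $\tilde P$-probability that the sum exceeds $\tau$.

(iii) The measure $G=\sqrt{PP''}$ is the product of the substochastic kernels $G_j=\sqrt{P_jP_j''}$, and
$$P''-2P'+P=(\sqrt{P''}-\sqrt P)^2+2(G-P').$$
By (i) it remains to bound $\|G-P'\|$. The same identity gives $\|G_j-P_j'\|=O(\gamma(P_j,P_j',P_j''))$.

Stop when the likelihood ratio $R$ of $P''$ to $P$ first exceeds $4$. The stopped prefixes have $G$-mass $\mathrm E_P[\sqrt R;\text{ stopped}]=O(H^2(P,P''))$, because $\psi(R-1)$ is a submartingale. At this cost we may replace $G_j$ by $P'_j$ after stopping. Before stopping, $G$ has density at most $2$ with respect to $P$. Replacing the remaining kernels, from last to first, costs at most $2\mathrm E_P\sum_j\|G_j-P_j'\|$. □

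### 3.3 The effect of one needle

Let $Q=\max_ad_a$, so that $1/\beta\le Q=O^*(1/\beta)$. We cut the sequence into *blocks* of length $Q$, the last possibly shorter. There are $O^*(1/\beta)$ blocks, and $N=O^*(1)$.

In this subsection and the next we fix one block, a state at its beginning, and a *base* distribution $p\ge u/2$. Time is counted from the beginning of the block. Let $M_t$ be the state after $t$ independent samples from $p$, and let $\pi_t$ be its law. A *needle* is a signed measure $\Delta=\alpha(1_i-u)$ with $0\le\alpha\le2\beta$. The law of the state under $p+\Delta$ is $\pi_t^\Delta$. An omitted time index refers to the end of the block. We write $\mathrm E$ for expectation under the base, and $\mathrm E_i$ for the average over a uniform location.

For a signed measure $\sigma$ on $[n]$, let $T_\sigma$ be the operator that performs one transition with input weighted by $\sigma$. It is linear in $\sigma$, and we suppress its dependence on time. For a distribution $q$ and a sequence $\nu$ of signed measures on states, put
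$$U_q(\nu,\sigma)_t=\sum_{s=1}^t\nu_{s-1}T_\sigma T_q^{\,t-s}.$$
This is the solution of $V_0=0$, $V_t=V_{t-1}T_q+\nu_{t-1}T_\sigma$.

For $s\le t$ define the random variables
$$\ell_{s,t}(i)=\frac{\Pr[M_t\mid M_{s-1},A_s=i]}{\Pr[M_t\mid M_{s-1}]},\qquad b_{s,t}(i)=\big|\ell_{s,t}(i)-\mathrm E_j\ell_{s,t}(j)\big|,$$
and put $\bar b_{s,t}=\mathrm E[b_{s,t}|M_{s-1}]$. Then $b_{s,t}\le2n$ and $\bar b_{s,t}\le2$, so $\mathrm E\bar b_{s,t}^{\,2}=O(\mathrm E\psi(b_{s,t}))$. Directly from the definitions, for any functions $h_s$ on states,
$$\Big|\frac{U_p(h\pi,\Delta)_t}{\pi_t}(M_t)\Big|\le\alpha\sum_{s\le t}\mathrm E\big[\,|h_{s-1}(M_{s-1})|\,b_{s,t}(i)\bigm|M_t\big].\tag1$$
Finally, let $g_{d,t}=\frac1d\sum_{t-d<s\le t}b_{s,t}$, where terms with $s\le0$ are zero. Sums over $d$ range over the powers of two in $[1/\beta,Q]$.

**Lemma 3.5** *For every $t$,*
$$\mathrm E_i\,\mathrm E\Big[\sum_sb_{s,t}\ln(1+b_{s,t})\Bigm|M_t\Big]=O\Big(\ln\frac1{\pi_t(M_t)}\Big).$$
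*Consequently*
$$\sum_s\mathrm E_i\mathrm E\psi(b_{s,t})=O(S),\qquad\sum_s\mathrm E_i\mathrm Eb_{s,t}=O^*(\beta^{-1/2}),\qquad\sum_dd\;\mathrm E_i\mathrm E\psi(g_{d,t})=O(S).$$

**Proof.** Conditioning on $M_t=z$ gives the samples divergence $\ln(1/\pi_t(z))$ from their original law. Given this event and the earlier samples, $A_s$ has law $p(i)\ell_{s,t}(i)$. By the chain rule, the divergence is the conditional expectation of $\sum_{s,i}p(i)(\ell\ln\ell-\ell+1)$, where $\ell=\ell_{s,t}(i)$. Now $|\ell-1|\ln(1+|\ell-1|)=O(\ell\ln\ell-\ell+1)$ and $u\le2p$, so the first claim follows by convexity. The entropy of $M_t$ is $O(S)$, which gives the next two claims.

The last claim is a form of Hardy's $L\log L$ inequality. Let $x_s\ge0$, and let $\bar x_d$ be the average of $x_1,\ldots,x_d$. If $\bar x_d>\tau$, then $d\le(2/\tau)\sum_sx_s1[x_s>\tau/2]$. The powers of two satisfying this bound sum to at most twice the bound. Since $\psi(x)=\int_0^x\min(\tau,1)\,d\tau$,
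$$\sum_dd\,\psi(\bar x_d)\le4\sum_sx_s\int_0^{2x_s}\min(1,1/\tau)\,d\tau=O\Big(\sum_sx_s\ln(1+x_s)\Big).\qquad□$$

Call a function $F(i,z)\ge0$ *thin* at time $t$ if $\mathrm E\big(\mathrm E_iF(i,M_t)-x\big)_+=O^*(n^{-5})$ for some number $x=O^*(\beta)$. If $F$ is thin, and the random variable $0\le G\le2n$ does not depend on $i$, then
$$\mathrm E_i\mathrm E[FG]=O^*(\beta\,\mathrm EG+n^{-4}).\tag2$$

The function $\psi(\pi^\Delta_t/\pi_t-1)$ need not be thin, since a state may record that some needle was found without saying which. We therefore set aside the runs in which the needle arrives while it is already suspected. Put $\nu_0=\pi_0$ and
$$\nu_t=\nu_{t-1}T_{p-\alpha u}+\alpha\min(\nu_{t-1},2\pi_{t-1})T_{1_i}.$$
Write $\nu_t=(1+\varphi_t)\pi_t$, and let
$$\chi_t=\min(1+\varphi_t,2),\qquad\xi_t=(\nu_t-2\pi_t)_+,\qquad\omega_t=\pi_t^\Delta-\nu_t .$$
Rearranging the recursion gives $\varphi=\eta-\zeta$, where
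$$\eta\pi=U_p(\chi\pi,\Delta),\qquad\zeta\pi=U_p(\xi,\alpha u),\qquad\omega=U_{p+\Delta}(\xi,\alpha1_i).\tag3$$
In particular $\zeta,\omega\ge0$, and $\xi_t\le\psi(\eta_t)\pi_t$. Using (1) and $u\le2p$, we get
$$|\eta_t|\le2\alpha\sum_{s\le t}\mathrm E[b_{s,t}|M_t],\qquad\zeta_t\le2\alpha\sum_{s\le t}\mathrm E[\psi(\eta_{s-1})|M_t],\qquad\|\omega_t\|=\mathrm E\zeta_t.\tag4$$

**Lemma 3.6** *The function $\psi(\varphi_t)$ is thin, and $\mathrm E_i\|\omega_t\|=O^*(\beta)$.*

**Proof.** Put $J=\ln(1/\pi_t(M_t))$. Since $\alpha Q=O^*(1)$, Jensen's inequality, (4) and Lemma 3.5 give $\mathrm E_i\psi(\eta_t)=O^*(\beta)J$. We have $\Pr[J>S+x]\le e^{-x}$, so $\psi(\eta_t)$ is thin. By (4), so is $\zeta_t$. Both claims follow. □

Define the *cost* of period $d$ and location $i$ by
$$\gamma(d,i)=\gamma(\pi,\pi^\Delta,\pi^{2\Delta}),\qquad\Delta=(1_i-u)/d.$$
The next lemma is the source of the factor $\lg n$: all the periods share one budget.

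**Lemma 3.7** $\ \sum_dd^2\,\mathrm E_i\gamma(d,i)=O(SQ)$. *In particular, $\mathrm E_i\gamma(d,i)=O^*(\beta)$.*

**Proof.** Fix $d$ and $i$, and put $G_{d,t}=\mathrm E\psi(g_{d,t})$. Cut the block into steps at the times congruent to a uniformly random residue modulo $d$.

Consider a step $(t_0,t]$. Apply (3) and (4) to this step alone, once for $\Delta$ and once for $2\Delta$, and average over the starting state $M_{t_0}$. In both cases, for $t_0\le s\le t$,
$$\mathrm E\psi(\eta_s)=O(G_{d,s}),\qquad\mathrm E\zeta_s=O\Big(\frac1d\sum_{t_0<s'\le t}G_{d,s'-1}\Big).$$
Moreover $(\chi_s-1)^2=O(\psi(\eta_s)+\zeta_s)$. These bounds control the Hellinger term in the cost of the step, and the contributions of $\zeta$ and $\omega$ to its second difference.

The rest of the second difference is $U_p((\chi'-\chi)\pi,2\Delta)_t$, where $\chi'$ belongs to $2\Delta$. Put $q_{s,t}=\sqrt{d/(t-s+1)}\ge1$. By (1), its norm is at most
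$$\frac2d\sum_s\mathrm E\big[|\chi'_{s-1}-\chi_{s-1}|\,\bar b_{s,t}\big]\le\frac1d\sum_s\Big(q_{s,t}\,\mathrm E(\chi'_{s-1}-\chi_{s-1})^2+\frac{\mathrm E\bar b_{s,t}^{\,2}}{q_{s,t}}\Big).$$
Since $\sum_sq_{s,t}\le2d$, the expected cost of the step is $O(B_{d,t})$, where
$$B_{d,t}=G_{d,t}+\frac1d\sum_{\max(0,t-d)<s\le t}\Big(q_{s,t}G_{d,s-1}+\frac{\mathrm E\psi(b_{s,t})}{q_{s,t}}\Big).$$

Let $t^*$ be the end of the block. Every earlier time ends a step with probability $1/d$. Lemma 3.4(iii) therefore gives $\gamma(d,i)=O(B_{d,t^*}+\frac1d\sum_tB_{d,t})$.

By Lemma 3.5, $d^2\mathrm E_iB_{d,t^*}=O(dS)$, and these terms sum to $O(QS)$. For the other terms, note that $\sum_{s\le t<s+d}q_{s,t}\le2d$ and $\sum_{d>t-s}1/q_{s,t}=O(1)$. Hence, by Lemma 3.5 again,
$$\sum_d\sum_td\,\mathrm E_iB_{d,t}=O\Big(\sum_t\sum_dd\,\mathrm E_iG_{d,t}+\sum_t\sum_s\mathrm E_i\mathrm E\psi(b_{s,t})\Big)=O(QS).\qquad□$$

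We now split the effect of a slot into a part linear in $r_a$ and a rare remainder. Write $x^-=\max(-x,0)$.

**Lemma 3.8** *Let $\Delta=(1_i-u)/d$ and $\gamma=\gamma(d,i)$. There is a function $\delta$ on states with $|\delta|\le1/16$, $\mathrm E\delta=0$ and $\mathrm E\delta^2=O(\gamma)$ for which the following holds. For every sufficiently large constant $C_1$ there is a function $f$ with $\min(1,C_1\gamma)\le f\le1$ and $\mathrm Ef=O(C_1\gamma)$ such that*
$$R_r=\pi^{r\Delta}-(1+r\delta)(1-f)\pi\ge0\qquad(r=0,1,2).$$
*Both $f$ and $(\delta^-)^2$ are thin.*

**Proof.** Let $\rho_r=\pi^{r\Delta}/\pi$ and $h=\min(\rho_1-1,(\rho_2-1)/2)$. Then $\mathrm E|h-(\rho_1-1)|\le\gamma$ and $\mathrm E\psi(h)=O(\gamma)$. Let $\delta_0$ be $h$ truncated to $[-1/32,1/32]$, and put $\delta=\delta_0-\mathrm E\delta_0$. Since $\mathrm E\rho_1=1$, we have $|\mathrm E\delta_0|=O(\gamma)$.

Let $f=1$ where $h<-1/32$, and $f=\min(1,C_1\gamma)$ elsewhere. The moment bounds follow from $\mathrm E\psi(h)=O(\gamma)$. Where $f<1$ we have $(1+r\delta)(1-f)\le1+r\delta_0\le\rho_r$.

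Finally, $\rho_r\ge1+\varphi^{(r)}$, where $\varphi^{(r)}$ belongs to the needle $r\Delta$. So $f+(\delta^-)^2=O(\psi(\varphi^{(1)})+\psi(\varphi^{(2)})+\gamma)$, which is thin by Lemmas 3.6 and 3.7. □

### 3.4 The effect of two needles

One needle moves the law of the state by squared Hellinger distance $O^*(\beta)$ on average. Two needles at independent locations act additively, up to a much smaller error.

**Lemma 3.9** *Let $p\ge3u/4$, and let $\Delta,\Delta'$ be needles with independent uniform locations $i,j$. Then $D=\pi^{\Delta+\Delta'}-\pi^\Delta-\pi^{\Delta'}+\pi$ can be written as $v\pi+w$, where*
$$\mathrm E_{i,j}\mathrm Ev^2=O^*(\beta^2),\qquad\mathrm E_{i,j}\|w\|=O^*(\beta^{3/2}).\tag5$$

**Proof.** In this proof expectations include $i$ and $j$. Call a sequence of signed measures *negligible* if each of its terms has expected norm $O^*(\beta^{3/2})$. Let $q=p+\Delta+\Delta'$. Comparing recursions gives
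$$D=U_q(\pi^\Delta-\pi,\Delta')+U_q(\pi^{\Delta'}-\pi,\Delta),$$
and, for any distribution $p'$,
$$U_q(\nu,\sigma)=U_{p'}(\nu,\sigma)+U_q\big(U_{p'}(\nu,\sigma),\,q-p'\big).\tag6$$
If $\|\sigma\|=O(\beta)$, then $U_q(\cdot,\sigma)$ preserves negligibility, because $Q\beta=O^*(1)$. So by (6), $U_q(\nu,\sigma)$ is negligible whenever $U_p(\nu,\sigma)$ or $U_{p+\Delta}(\nu,\sigma)$ is. By symmetry it suffices to treat the first term of $D$, in which $\pi^\Delta-\pi=\omega+\varphi\pi$.

By (3), $\omega$ is a nonnegative combination of laws of runs with base $p+\Delta$, started at various times and states. The total weight is $\|\omega\|$, and the combination does not depend on $j$. Apply (1) and Lemma 3.5 to each run, with that base. The average over $j$ of $\|U_{p+\Delta}(\omega,\Delta')_t\|$ is then $O^*(\beta^{1/2})\|\omega\|$. By Lemma 3.6 this part is negligible.

Next consider $V=U_p(\varphi\pi,\Delta')$. For a number $x$ put $x'=\min(|x|,1)$ and $x''=|x|-x'$. Abbreviate $\varphi=\varphi_{s-1}(M_{s-1})$ and $b=b_{s,t}(j)$. By (1), we can write $V_t=v_t\pi_t+w_t$ with
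$$|v_t|\le2\beta\sum_s\mathrm E[\varphi'b'\mid M_t,i,j],\qquad\mathrm E\|w_t\|\le2\beta\sum_s\mathrm E[\varphi''b+\varphi'b''].$$
Here $b$ does not depend on $i$. So (2) and Lemmas 3.5 and 3.6 give
$$\sum_s\mathrm E(\varphi'b')^2=O^*(\beta),\qquad\sum_s\mathrm E[\varphi''b]=O^*(\beta^{1/2}),\qquad\sum_s\mathrm E[\varphi'b'']=O^*(\beta^{1/2}).$$
The last bound uses $\varphi'\le\beta^{1/2}+\beta^{-1/2}\psi(\varphi)$. By Cauchy–Schwarz, $v_t$ and $w_t$ satisfy (5) for every $t$.

By (6), it remains to show that $U_q(V,\Delta+\Delta')$ is negligible. This is clear for the part $w$ of $V$. For the other part, (1) gives
$$\mathrm E\|U_p(v\pi,\Delta)_t\|\le2\beta\Big(\sum_s\mathrm Ev_{s-1}^2\Big)^{1/2}\Big(\sum_s\mathrm E\bar b_{s,t}(i)^2\Big)^{1/2}=O^*(\beta^{3/2}).$$
The same bound holds for $\Delta'$, and (6) transfers both bounds to $U_q$. □

### 3.5 The simulation

**Proof of Proposition 3.2.** The parties choose the locations publicly. They maintain a state of the algorithm and a set of *open* slots, whose bits have been announced. Initially all slots are *closed*.

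For each block they start from the current state and use the base $p=u+\sum_{a\text{ open}}r_a\Delta_a$. This determines $\pi$. For each closed slot $a$ it also determines the cost $\gamma_a$ and the objects $\delta_a,f_a,R_{a,r}$ of Lemma 3.8. Within a block, sums over slots range over the closed ones. The block is simulated as follows.

1. A fair public coin selects a speaker. Let $V\in\{X,Y\}$ be the speaker's input. The speaker announces a random state $z$, whose density with respect to $\pi$ is proportional to
$$h(z)=1+\max\Big(2\sum_aV_a\delta_a(z),\,-\frac14\Big).$$
2. Using public coins, each closed slot $a$ is opened independently with probability $f_a(z)$. Both parties announce their bits in these slots.
3. If exactly one slot $a$ was opened, $z$ is replaced by a public sample from $R_{a,r_a}/\|R_{a,r_a}\|$.

The resulting $z$ is the new state, and the last state is the output. Note that $h\ge3/4$ and $\mathrm Eh\ge1$.

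*Deleting slots.* For a set $T$ of one or two slots, let $\Pi^{-T}$ be the transcript of the protocol in which these slots do not exist. Its record of the blocks does not depend on their bits or locations.

Compare one block of the two protocols, after a common history in which $T$ is closed. The two functions $h$ differ by at most $2\sum_{a\in T}|\delta_a|\le1/4$. So the $\chi^2$-divergence between the two laws in step 1 is $O(\sum_{a\in T}\gamma_a)$. Let $\Lambda$ be the likelihood ratio of $\Pi$ to $\Pi^{-T}$ on histories in which $T$ stays closed. Under $\Pi^{-T}$, one block multiplies $\Lambda^2$ in conditional expectation by at most
$$\Big(1+O\Big(\sum_{a\in T}\gamma_a\Big)\Big)\prod_{a\in T}(1-C_1\gamma_a)_+^2\le1,$$
if $C_1$ is large enough. Thus $\Lambda^2$ is a supermartingale. By Cauchy–Schwarz,
$$\Pr\nolimits_\Pi[\mathcal E\text{ occurs while }T\text{ is closed}]\le\Pr\nolimits_{\Pi^{-T}}[\mathcal E\text{ occurs}]^{1/2}\tag7$$
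for any condition $\mathcal E$ on the locations and the history that is tested at the beginnings of blocks.

*Proof of (i).* Fix $X,Y$ and consider one block. Let $P$ be the law of the new state in the protocol, and let $P'$ be its law when the algorithm reads samples from $p_{X,Y}$. We compare both with
$$P^+=\pi+\sum_a(\pi^{r_a\Delta_a}-\pi).$$
An *error term* is a nonnegative quantity attached to a set $T$ of one or two closed slots, whose average over the locations in $T$ is $O^*(\beta^{3/2})$. This bound must hold for every base, starting state and choice of the other locations.

The truncation in step 1 acts only if $\sum_a\delta_a^->1/8$, and then two slots have $\delta_a^->1/(16N)$. Hence the density of the announced state is $1+\sum_ar_a\delta_a$, up to an $\ell_1$ error of
$$O^*(1)\sum_{a\ne b}\mathrm E[(\delta_a^-)^2\delta_b^2].$$
Starting from this density, the mass at $z$ for which $a$ alone is opened is $(1+r_a\delta_a)f_a\pi$, up to a total $\ell_1$ error of
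$$O^*(1)\sum_{a\ne b}\mathrm E[f_a(f_b+|\delta_b|)].$$
The measure $(1+r_a\delta_a)f_a\pi$ has the same total mass as $R_{a,r_a}$, and step 3 replaces the former by the latter. Making these replacements gives exactly $P^+$. By (2) and Lemmas 3.7 and 3.8, the displayed summands are error terms. So $\|P-P^+\|$ is bounded by a sum of error terms.

Now number the closed slots consecutively. Let $\pi^b$ be the law of the new state under $p+\sum_{a<b}r_a\Delta_a$; this distribution is at least $3u/4$. Telescoping twice gives $P'-P^+=\sum_{b<a}D_{ab}$, where $D_{ab}$ is the second difference for $r_a\Delta_a$ and $r_b\Delta_b$ over the base of $\pi^b$. By Lemma 3.9, $D_{ab}=v_{ab}\pi^b+w_{ab}$. By Lemmas 3.7 and 3.9, the following are error terms:
$$\|w_{ab}\|,\qquad\beta^{-1/2}\int v_{ab}^2\,d\pi^b,\qquad\beta^{1/2}H^2(\pi^b,\pi^{b+1}).$$

The set where $\pi^b>4P'$ has $\pi^b$-measure at most $4H^2(\pi^b,P')\le4N\sum_aH^2(\pi^a,\pi^{a+1})$. Since $|v|\le\beta^{-1/2}v^2+\beta^{1/2}$, the norm of $v_{ab}\pi^b$ on this set is bounded by a sum of error terms. Off this set, $\sum_z(v_{ab}\pi^b)^2/P'\le4\int v_{ab}^2\,d\pi^b$.

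We have thus written $P'-P=x+y$, where $\sum_zx^2/P'$ and $\|y\|$ are bounded by sums of error terms. Pointwise, $(\sqrt{P'}-\sqrt P)^2\le4x^2/P'+2|y|$. Hence $H^2(P,P')\le\sum_Te_T$, where $e_T$ is an error term attached to $T$.

Under $\Pi^{-T}$, the locations in $T$ are uniform and independent of the history and of the other locations. So the sum of $e_T$ over all blocks has mean $O^*(\beta^{1/2})$, and it exceeds $\beta^{1/4}$ with probability $O^*(\beta^{1/4})$. Apply (7) and a union bound over $T$. In the actual protocol, the sum of $H^2(P,P')$ over all blocks is then $O^*(\beta^{1/4})$, except with probability $O^*(\beta^{1/8})$.

Finally, equip the true run of the algorithm with a transcript. After each block, draw the record of that block from its conditional law in the protocol, given the history and the new state. If the protocol cannot reach that state, open no slot. The conditional laws of the two processes in this block are then at squared Hellinger distance $H^2(P,P')$. By Lemma 3.4(ii), the processes are at distance $O^*(\beta^{1/8})$. This is at most $n^{-1/20}$ when $c$ is small.

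*Proof of (ii).* For a transcript, let $\Gamma_d$ be the sum over its blocks of $\mathrm E_i\gamma(d,i)$, computed with the base and starting state of each block. By Lemma 3.7, every transcript satisfies
$$\sum_dd^2\,\Gamma_d=O(Sm).\tag8$$
Let $H_a$ be the squared Hellinger distance between the laws of $\Pi$ and $\Pi^{-a}$ for fixed inputs and locations, averaged over the inputs and locations.

In one block, the squared Hellinger distance between the two protocols is $O(\gamma_a+\Pr[a\text{ is opened}])$. Since $|\delta_b|\le1/N+N\delta_b^2$, this probability is at most
$$\mathrm E\Big[\Big(1+2\sum_b|\delta_b|\Big)f_a\Big]=O\Big(\gamma_a+N\sum_{b\ne a}\mathrm E[f_a\delta_b^2]\Big).$$
By (2), the average over $i_a$ of the last term is $O^*(\beta\sum_{b\ne a}\min(1,\gamma_b)+n^{-4})$. A closed slot $b$ is opened with probability at least $\min(1,\gamma_b)$, and it is opened at most once. Under $\Pi^{-a}$, these terms therefore have expected sum $O^*(\beta)$ over all blocks. Since $i_a$ is independent of the history under $\Pi^{-a}$, Lemma 3.4(i) gives
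$$H_a=O(\mathrm E_{\Pi^{-a}}\Gamma_{d_a})+O^*(\beta).$$

Any two laws satisfy $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$. Also, $\Gamma_{d_a}=O(1/C_0)$ by (8). Hence
$$\mathrm E_{\Pi^{-a}}\Gamma_{d_a}\le2\,\mathrm E_\Pi\Gamma_{d_a}+O(H_a/C_0).$$
For large $C_0$ the last term can be absorbed into the left side of the preceding bound. Summing over the slots and using (8),
$$\sum_aH_a=O\Big(\frac\kappa n\,\mathrm E_\Pi\sum_dd^2\Gamma_d\Big)+O^*(\beta)=O(\kappa Sm/n+n^{-1/4}).$$

The pairs $(X_a,Y_a)$ are independent of each other and of the locations. So $I(X,Y;\Pi)$ is at most the sum over $a$ of the information that $\Pi$ gives about $(X_a,Y_a)$, conditioned on the other pairs and the locations. Each of the four values of the pair has probability at least $1/8$. Each conditional law of $\Pi$ is thus at most $8$ times the mixture, and its divergence from the mixture is at most a constant times their squared Hellinger distance. By convexity and the triangle inequality through $\Pi^{-a}$, the $a$-th term is $O(H_a)$. □

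**Proof of Theorem 3.1.** Raising $\epsilon$ to $n^{-c}$ changes $K$ by at most a constant factor. We may therefore assume that $\epsilon\ge n^{-c}$ and $K=\lambda^{-2}\lg(1/\epsilon)$. Suppose that an algorithm uses
$$S\le c_1\frac nmK^{2/k}n^{1-2/k}L$$
bits, for a small constant $c_1$.

Let $W=(n/(KL))^{1/k}$. As periods take all powers of two $d$ for which $w_d=n/d$ lies in $[Wn^{-c},W]$. Put $\kappa=1/\sum_dw_d^{k-2}$, and create $\lfloor\kappa d^2/n\rfloor$ slots of period $d$.

We have $L^{1-2/k}=O(1)$, so $Sm/d^2\le SmW^2/n^2=O(c_1)$. Also $W\ge n^{1/2-2c}$ and $S\le n^{4c}$. Thus the hypotheses of Proposition 3.2 hold. Summing a geometric series gives
$$1/\kappa=\Omega(W^{k-2}L)=\Omega\big((n/K)^{1-2/k}L\big).\tag9$$
Write $w_a=n/d_a$. The floors reduce $\sum_aw_a^k$ by at most $2W^k$, so $n/2\le\sum_aw_a^k\le n$.

Put $\tau=m/n$ and $Z=\sum_a(r_aw_a)^k$. We claim that there is a number $B=O(n)$ such that, for all $X,Y$, with probability at least $1-n^{-1/2}$,
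$$F_k/\tau^k=B+Z+O(n^{4/5}).\tag{10}$$
To see this, draw $m$ uniform elements and replace each one independently, using $i_a$ with probability $r_a/d_a$. By union and Chernoff bounds, all of the following hold except with probability $O^*(1/n)$:

- The locations are distinct.
- No value occurs more than $n^{0.01}$ times in the uniform sequence.
- At most $n^{0.6}$ elements are replaced.
- Each $i_a$ with $r_a>0$ occurs $(1\pm n^{-1/5})\tau r_aw_a$ times.

In that case $F_k$ differs from the moment of the uniform sequence by $\tau^k(Z+O(n^{4/5}))$. The latter moment has mean $\tau^kB$ with $B=O(n)$. By negative association [10], its variance is $O^*(n)$. Chebyshev's inequality gives (10).

The means of $Z$ under $\mu_\theta$ and $\mu_0$ differ by $\theta(2^{k-2}-\frac12)\sum_aw_a^k\ge\theta n/4$. Since $\sum_aw_a^{2k}\le n^2/K$, Hoeffding's inequality shows that $Z$ is within $O(\lambda n)$ of its mean with probability at least $1-\epsilon/10$. Take $\theta=C_2\lambda$ for a large absolute constant $C_2$; then $\theta\le1/2$ if $c$ is small.

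Given its multiplicities, our sequence is in uniformly random order. So comparing the output of the algorithm with a suitable threshold distinguishes $\mu_\theta$ from $\mu_0$. Each of the two error probabilities is at most $1.1\epsilon+n^{-1/2}$.

Choose the random string of the algorithm publicly and apply Proposition 3.2. The resulting protocol distinguishes the two distributions with error probabilities at most $1.2\epsilon\le0.4$. Hence $D(P_\theta\|P_0)=\Omega(\lg(1/\epsilon))$. By Lemma 3.3,
$$\lg(1/\epsilon)=O\big(\lambda^2(\kappa Sm/n+n^{-1/4})\big),$$
that is, $S=\Omega(Kn/(\kappa m))$. By (9), this contradicts our assumption when $c_1$ is small. □

**Remark.** The hard sequences consist of independent samples, and for $k=2$ with distinct locations we have $\sum_ip_{X,Y}(i)^2=(n+Z+o(\lambda n))/n^2$. So, in the same parameter range, the proof also applies to estimating the collision probability of a distribution on $[n]$ from $m$ samples. It shows that this requires $mS=\Omega(Kn\lg n)$.

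## 4 Tight bounds for the approximation of $F_2$

**Corollary 4.1** *Let $c$ be a sufficiently small absolute constant, and fix $C\ge1$. Suppose that $n^{-c}\le\lambda\le c$, $n^{-C}\le\epsilon\le1/3$, and that $m$ is known and satisfies $n\le m\le n/\lambda^2$. The one-pass space complexity of approximating $F_2$ in random order is*
$$\Theta\Big(\frac nm\cdot\frac{\lg(1/\epsilon)}{\lambda^2}\,\lg n\Big),$$
*where the implied constants depend only on $C$.*

**Proof.** Here $n/(\lambda^2m)\ge1$ and $m\le n^{1+2c}$. The upper bound is Theorem 2.1, and the lower bound is Theorem 3.1 with $k=2$. □

Every sequence of length $m\ge\tau n$ satisfies $F_2\ge\tau m$. Let $\lambda$ and $\epsilon$ be as in the corollary, with $K\ge\lg n$. By Theorem 3.1, the space bound $O(K+\lg n)$ of [8] cannot be attained under the promise $F_2\ge\tau m$ for any $\tau=o(\lg n)$.

## 5 Concluding remarks

For fixed $k\in(2,2+c]$, constant $\epsilon$ and $m=n$, Theorem 3.1 gives $\Omega(n^{1-2/k}\lambda^{-4/k})$ for $n^{-c}\le\lambda\le c$. Up to logarithmic factors, this is the random order upper bound stated by Woodruff and Zhou [17]. As $k$ decreases to $2$, the additional factor $L$ grows to $\lg n$. We do not know whether this factor is optimal throughout the interval.

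The restrictions on the parameters come from the simulation. The error in Lemma 3.9 is summed over all pairs of slots, so the number of slots, and with it $1/\lambda$, must be a small power of $n$. We have not tried to optimize $c$. The simulation has polynomially small error, so our lower bound stops growing once $\epsilon$ is smaller than every inverse polynomial. It would be interesting to remove these two restrictions, and to treat several passes over the same random order.
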